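# Infinitely many phase transitions in the solution space of planted constraint satisfaction problems with growing domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planted RB model has $n$ variables, domain size $n^\alpha$, and $rn\ln n$ constraints of arity $k$ and tightness $p$. We determine the structure of the solutions near the planted one for all fixed $k\ge2$, $\alpha>0$, $0<p<1$ and $r>r_s/k$, where $r_s=-\alpha/\ln(1-p)$. This range contains the four transition points of Xu and Zhang. We prove that the set they call the planted cluster goes through infinitely many sharp transitions, at explicit densities $r_1>r_2>\cdots$ tending to $r_s/k$. For $r_{j+1}<r<r_j$, with high probability, this set is a product of blocks of at most $j$ variables, and the smallest move size that connects it is exactly $j$. For each fixed move size we find the logarithm of the number of components to leading order below its transition, and the law of this number in the critical window. The point $r_1$ is the exact isolation threshold. It equals the earlier upper bound $(1+\alpha)/(kp)$ under an explicit condition on $\alpha$ and $p$, and is strictly smaller otherwise. The planted solution becomes unique at $\max(r_s,r_1)$.

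**Keywords:** constraint satisfaction problem, planted solution, solution space structure, phase transition, critical window.

## I. Introduction

Random constraint satisfaction problems (CSPs) are studied in both computer science and statistical physics, largely because the geometry of their solutions is believed to govern their hardness [1]. The RB model of Xu and Li [2] is a random CSP with growing domains. When $\alpha>1/k$ and $p\le1-1/k$, its satisfiability threshold is $r_s=-\alpha/\ln(1-p)$. Hiding a solution $S$ in it gives widely used satisfiable benchmarks [3].

Xu, Zhang, Liu and Gong [4] proved that the random RB model is clustered close to $r_s$, and Zhou [5] compared the planted and random models below $r_s$. The closest earlier work is that of Xu and Zhang [6]. For $\alpha>1/k$ and $p<1-1/k$, they gave a phase diagram of the planted model with four transitions: independent, clustering, satisfiability and isolated. They call the set of solutions within distance $\epsilon n$ of $S$ the planted cluster. By the first moment method they show that it is separated from the other solutions for $r>\alpha/(kp)$, contains all solutions for $r>r_s$, and equals $\{S\}$ for $r>(1+\alpha)/(kp)$. These bounds are one-sided, and they do not determine the size of the set or whether it is connected. We call this set the *planted region*.

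In this paper we describe the planted region for all $k\ge2$, $\alpha>0$, $0<p<1$ and $r>r_s/k$. The description depends on one exponent,
$$\gamma(r)=\max_{0\le s\le1}\big[kr(1-(1-p)^s)-\alpha s\big],\tag{1}$$
and on the densities $r_j$ defined by $\gamma(r_j)=1/j$. Let $N_j$ be the number of components of the planted region under moves that change fewer than $j$ variables. We prove that, with high probability,
$$\ln N_j=n^{1-j\gamma(r)+o(1)}\quad(r_s/k<r<r_j),\qquad N_j=1\quad(r>r_j).$$
The main result, Theorem 3, also gives the leading constant of $\ln N_j$ and the law of $N_j$ in each critical window. The case $j=1$ locates the isolated transition, which can lie strictly below $(1+\alpha)/(kp)$ even in the parameter range of [6]. The transitions with $j\ge2$ are absent from the earlier diagram. In particular, the planted region is disconnected below $r_2$.

Several ideas come from elsewhere. The density $r_s/k$ is the threshold for backtrack-free search found by Li, Liu and Xu [7]. Zhao [8] obtained an isolation threshold, a Poisson window and a nearest-solution distance for $K$-SAT with logarithmic clause width. Frozen cores with small components outside them appear in graph colouring [9], and the move size needed inside a cluster has been studied for random linear equations [10]. Our sequence of windows is modelled on the disappearance of tree components in random graphs [11]. The fractional moment behind (1) is Gallager's device [12], and a similar exponent governs exact recovery in block models [13]. Lemma 1 is the standard planting argument [14].

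Sec. II gives the definitions. Sec. III separates the planted region from the other solutions, and Sec. IV proves the main result. Sec. V treats the isolated transition and makes all the windows explicit. Sec. VI collects the phase diagram. One calculation is left to Appendix A.

## II. Definitions of the random and planted RB model

Fix $k\ge2$, $\alpha>0$ and $0<p<1$. Put
$$q=1-p,\quad \lambda=-\ln q,\quad r_s=\alpha/\lambda,\quad d=\lfloor n^\alpha\rfloor,\quad Q=\lfloor qd^k\rfloor .$$
There are $n$ variables with domain $\{1,\dots,d\}$ and $t=(r+o(1))n\ln n$ constraints. **Throughout, $r>r_s/k$ is a constant.** In the random model the constraints are generated independently in two steps:

1. Choose a uniformly random scope of $k$ distinct variables.
2. Choose a uniformly random set of $Q$ allowed tuples.

In the planted model a uniform assignment $S$ is drawn first, and step 2 is conditioned on allowing the tuple given by $S$. We work in the planted model unless we say otherwise. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. The letters $c,C$ denote positive constants.

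Let $H$ be the hypergraph of scopes. Write
$$\Delta=kt/n\sim kr\ln n,\qquad K=(\ln d)/\lambda=r_s\ln n+o(1).$$
Thus $\Delta$ is the average degree, and $dq^K=1$. Given $H$ and $S$, a constraint allows $i$ specified non-planted tuples with probability
$$\frac{(Q-1)_i}{(d^k-1)_i}=q^i\big(1+O(d^{-k})\big)\qquad(i\text{ fixed}),\tag{2}$$
where $(a)_i$ is the falling factorial. This probability is at most $q^i$.

Distances are Hamming distances. An *$\ell$-cluster* of a set of solutions is a connected component of the graph joining solutions at distance at most $\ell$. So 0-clusters are single solutions and 1-clusters are the usual clusters.

The *planted region* $\mathcal R$ is the set of solutions within distance $n/\ln n$ of $S$. By Theorem 1 below, the radius $\epsilon n$ used in [6] gives the same set w.h.p. for small fixed $\epsilon$. We denote by $N_j$ the number of $(j-1)$-clusters of $\mathcal R$.

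For a set $U$ of variables, let $\Omega_U$ be the set of solutions that agree with $S$ outside $U$. Let $m(U)$ be the number of constraints whose scope meets $U$.

**Lemma 1.** *Given the instance, $S$ is uniform among its solutions. For each fixed $U$ and $\delta>0$,*
$$\Pr\big(|\Omega_U|<\delta\, d^{|U|}(Q/d^k)^{m(U)}\big)\le\delta .$$

*Proof.* Fix $H$ and the values of $S$ outside $U$, and consider the constraints meeting $U$. Given $S$, their law has density $\mathbf 1\{S\text{ satisfies them}\}(Q/d^k)^{-m(U)}$ with respect to the random model. Averaging over the values of $S$ on $U$ gives the density $|\Omega_U|\,d^{-|U|}(Q/d^k)^{-m(U)}$. Under the planted law, this density is below $\delta$ with probability at most $\delta$. The first claim is Bayes' rule, with $U$ the set of all variables. ∎

## III. The separation of the planted region and the transition at $r_s$

In this section we find the distance from $S$ to the solutions outside $\mathcal R$. Let
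$$\pi(x)=1-(1-x)^k,\qquad \phi(x)=\alpha x-r\lambda\pi(x).$$

**Theorem 1.** *Let $r>r_s/k$ and fix $x\in(0,1]$. If $\phi(x)<0$, then w.h.p. no solution outside $\mathcal R$ lies within distance $xn$ of $S$. If $\phi(x)>0$, then w.h.p. such a solution exists.*

*Proof.* Suppose $\phi(x)<0$. Let $|U|=u$ with $n/\ln n<u\le xn$. Given $H$, the probability that some solution differs from $S$ exactly on $U$ is at most
$$\min(1,d^uq^{m(U)})\le(d^uq^{m(U)})^s\qquad(0\le s\le1).$$
By concavity, a scope meets $U$ with probability at least $\pi(u/n)\ge(u/n)\pi(x)/x$. Hence
$$\mathbb E\,q^{s\,m(U)}\le\exp\big(-t(u/n)(1-q^s)\pi(x)/x\big).$$
There are at most $(e\ln n)^u$ choices of $U$, so the total probability is at most
$$\sum_{u>n/\ln n}\Big(n^{\alpha s-r(1-q^s)\pi(x)/x+o(1)}\Big)^u .$$
The function $\alpha s-r(1-q^s)\pi(x)/x$ vanishes at $s=0$, where its derivative is $\phi(x)/x<0$. A small fixed $s>0$ therefore makes the sum $o(1)$.

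Suppose $\phi(x)>0$, and fix $U$ of size $\lfloor xn\rfloor$. W.h.p. $m(U)=(\pi(x)+o(1))t$. Lemma 1 with $\delta=1/n$ then gives $\ln|\Omega_U|\ge(\phi(x)-o(1))n\ln n$ w.h.p. On the other hand, $|\mathcal R|\le2^nd^{n/\ln n}=e^{O(n)}$. ∎

The function $\phi$ is strictly convex, with $\phi(0)=0$, $\phi'(0)=\lambda(r_s-kr)<0$ and $\phi(1)=\lambda(r_s-r)$. For $r<r_s$ it has a unique root $x_*\in(0,1)$, and w.h.p. the nearest solution outside $\mathcal R$ is at distance $(x_*+o(1))n$ from $S$. For $r>r_s$, w.h.p. all solutions lie in $\mathcal R$.

## IV. The clustering phase transitions inside the planted region

In this section we show that $\mathcal R$ is a product of bounded blocks, and then we count its clusters.

The maximum in (1) is attained at $q^s=\max(q,r_s/(kr))$, so
$$\gamma=\gamma(r)=\begin{cases}kr-r_s-r_s\ln(kr/r_s),& r_s<kr\le r_s/q,\\ kpr-\alpha,& kr\ge r_s/q.\end{cases}\tag{3}$$
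This function increases continuously and strictly from 0 to $\infty$. Hence $\gamma(r_j)=1/j$ defines a sequence $r_1>r_2>\cdots$ with limit $r_s/k$.

### A. The product structure

Two variables are adjacent if they share a scope. Connectedness and components of a set of variables refer to the graph induced on that set. Two sets are *separated* if they are disjoint and no scope meets both.

A constraint is *outer* for $U$ if its scope meets $U$ in exactly one variable, and *inner* if it meets $U$ in at least two. For $v\in U$, the *list* $L_v^U$ consists of the values $a\ne S_v$ such that changing $S$ to $a$ at $v$ violates no outer constraint of $U$. We call $U$ *loose* if all its lists are nonempty. Three facts follow from the definition:

1. The set on which a solution differs from $S$ is loose.
2. Each component of a loose set is loose, because its variables keep the same lists.
3. A union of loose sets is loose, because $L_v^U$ can only grow when $U$ grows.

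**Lemma 2.** *Uniformly for $1\le b\le u\le n/\ln n$, the expected number of loose sets with $u$ variables and $b$ components is at most $n^{b-(\gamma-o(1))u}$.*

*Proof.* Let $m_1(U)$ be the number of outer constraints, and let $s$ attain the maximum in (1). A union bound over one value from each list gives
$$\Pr(U\text{ loose}\mid H)\le\min(1,d^uq^{m_1(U)})\le(d^uq^{m_1(U)})^s.\tag{4}$$

Take a spanning forest of the incidence graph between $U$ and the constraints, and discard the constraint nodes of degree at most one. What remains has $b$ trees, $u$ variable nodes, some number $f$ of constraint nodes, and $u+f-b\ge2f$ edges. In particular $f\le u-b$.

Root each tree at a variable. There are at most $16^u$ plane forests with at most $2u$ nodes. A shape with $f$ constraint nodes has at most $n^ut^f$ labellings. A scope contains $i$ given variables with probability at most $(k/n)^i$. So the expected number of copies of this shape is at most
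$$n^ut^f(k/n)^{u+f-b}=n^bk^{u-b}\Delta^f.\tag{5}$$

Condition on the presence of one labelled forest. The other $t-f\sim t$ scopes are independent, and each is outer for $U$ with probability $u\binom{n-u}{k-1}/\binom nk=(1-o(1))ku/n$. The conditional expectation of the right side of (4) is therefore at most
$$d^{su}e^{-(1-o(1))\Delta u(1-q^s)}=n^{-(\gamma-o(1))u}.$$
Multiplying by $n^b(16k\Delta)^u$ proves the lemma. ∎

**Theorem 2.** *Let $r>r_s/k$ and $J=\lfloor1/\gamma\rfloor$. W.h.p. there are pairwise separated sets of at most $J$ variables, called blocks, such that $\mathcal R$ is the Cartesian product of the sets $\Omega_B$ over the blocks $B$. The blocks contain at most $n^{1-\gamma+o(1)}$ variables in total, and all other variables keep their planted values throughout $\mathcal R$.*

*Proof.* Call a set small if it has at most $n/\ln n$ variables. Since $(J+1)\gamma>1$, summing Lemma 2 over $u>J$ shows that w.h.p. every small connected loose set has at most $J$ variables. Assume this, and define the blocks as the maximal nonempty small connected loose sets.

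If two blocks were not separated, their union would be connected, loose and of size at most $2J$. This contradicts maximality.

Let $W$ be the union of the blocks. Lemma 2 and Markov's inequality give $|W|\le n^{1-\gamma+o(1)}$ w.h.p., so $\Omega_W\subseteq\mathcal R$. Conversely, if $\sigma\in\mathcal R$, each component of the set where $\sigma$ differs from $S$ is small and loose, and so lies in a block. Thus $\mathcal R=\Omega_W$. No constraint meets two blocks, so $\Omega_W$ is the stated product. ∎

### B. The number of clusters

The limiting description uses a problem on a random tree. Let $D$ be Poisson with mean $\Delta$. Given $D$, let $Y$ be Poisson with mean $dq^D$. Put
$$\rho=\Pr(Y\ge1)=\mathbb E\big[1-e^{-dq^D}\big],\qquad \mu_j=\frac{j^{j-2}}{j!}\,n\big((k-1)\Delta\big)^{j-1}\rho^j.\tag{6}$$

Take a uniform labelled tree on $j$ vertices. Give each vertex the value 0 and a number of further values, these numbers being independent copies of $Y$ conditioned on $Y\ge1$. On every edge allow the pair $(0,0)$, and allow each other pair independently with probability $q$. Let $M_j$ be the number of $(j-1)$-clusters of the solutions of this tree problem. Its law may depend on $n$.

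**Theorem 3.** *Let $r>r_s/k$ and fix $j\ge1$. Then $\mu_j=n^{1-j\gamma+o(1)}$, and both $\Pr(M_j\ge2)$ and $\mathbb E\ln M_j$ stay between positive constants for large $n$. Moreover:*

*(a) If $\mu_j\to\infty$, then w.h.p. $\ln N_j=(1+o(1))\,\mu_j\,\mathbb E\ln M_j$.*

*(b) If $\mu_j=O(1)$, then $N_j$ is at total variation distance $o(1)$ from a product of a Poisson$(\mu_j)$ number of independent copies of $M_j$. In particular,*
$$\Pr(N_j=1)=\exp\big(-\mu_j\Pr(M_j\ge2)\big)+o(1).$$

*(c) If $n\rho\to\infty$, then w.h.p. both $\mathcal R$ and the 1-cluster of $S$ have diameter $(1+o(1))n\rho$.*

We need two lemmas. The first compares $Y$ with a true list, and is proved in Appendix A.

**Lemma 3.** *Let $L$ be the list of a variable with a Poisson$(\Delta)$ number of outer constraints. For large $n$:*

*(i) $\rho=n^{-\gamma+o(1)}$ and $\Pr(Y=1)\ge c\rho$.*

*(ii) $\Pr(Y\ge i)$ and $\Pr(|L|\ge i)$ are at most $C\rho\,i^{-c}$ for all $i\ge1$.*

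*(iii) $\Pr(|L|=i)=\Pr(Y=i)+o(\rho)$ for each fixed $i\ge0$.*

Call a set $B$ of $j$ variables a *tree set* if it has exactly $j-1$ inner constraints, each meeting $B$ in two variables, and these pairs form a tree on $B$. For any $j$-set $B$, let $M(B)$ be the number of $(j-1)$-clusters of $\Omega_B$. Two members of $\Omega_B$ that agree at some $v\in B$ are at distance at most $j-1$. Hence
$$M(B)\le1+|L_v^B|\qquad(v\in B).\tag{7}$$
The same bound holds in the tree problem.

**Lemma 4.** *Fix $j,h\ge1$ and functions $g_1,\dots,g_h$ with $0\le g_i(m)\le C(1+\ln m)^2$. Summing over ordered $h$-tuples of pairwise separated loose tree sets of size $j$,*
$$\mathbb E\sum_{B_1,\dots,B_h}\prod_{i=1}^h g_i(M(B_i))=\mu_j^h\Big(\prod_{i=1}^h\mathbb E\,g_i(M_j)+o(1)\Big).\tag{8}$$
*Summing over the connected loose $j$-sets that are not tree sets, $\mathbb E\sum_B(1+\ln M(B))=o(\mu_j)$.*

*Proof.* Let $U$ have bounded size $u$. Condition on which constraints are inner for $U$ and on their scopes. We may assume that there are at most $\ln^2n$ of them, since the contrary has probability $n^{-\omega(1)}$. Events this rare are negligible, because $\rho\ge n^{-C}$ and $M(B)\le d$.

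The numbers of outer constraints at the variables of $U$ are multinomial, with $t-O(\ln^2n)$ trials and cell probabilities $(k/n)(1+O(1/n))$. Uniformly for values up to $\ln^2n$, their joint probabilities are $1+o(1)$ times those of independent Poisson$(\Delta)$ variables. Larger values have probability $n^{-\omega(1)}$. Given $H$, different lists depend on disjoint sets of constraints, so they are independent. Lemma 3 now gives three conclusions:

- $U$ is loose with probability $(1+o(1))\rho^u$.
- Given that $U$ is loose, the list sizes are at total variation distance $o(1)$ from independent copies of $Y$ conditioned on $Y\ge1$.
- Given that $U$ is loose, each moment of $\ln(1+|L_v^U|)$ is bounded.

For (8), take $U=B_1\cup\dots\cup B_h$. By Cayley's formula, there are $(1+o(1))(n^jj^{j-2}/j!)^h$ ways to choose disjoint sets with a tree on each. The inner constraints of $U$ realise exactly these trees with probability
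$$(1+o(1))\big(tk(k-1)/n^2\big)^{h(j-1)}.$$
On this event the sets are separated, and their lists equal those of $U$. Multiplying these two factors by $\rho^{hj}$ gives $(1+o(1))\mu_j^h$.

The allowed tuples of the inner constraints are independent of the lists. When the lists have bounded size, only boundedly many of these tuples matter. By (2) and inclusion–exclusion, the non-planted ones are asymptotically independent and allowed with probability $q$. The list sizes are tight, so after averaging over the trees the $M(B_i)$ are asymptotically independent copies of $M_j$. Inequality (7) and the moment bound give uniform integrability, and (8) follows.

The last claim is empty for $j=1$. For $j\ge2$, apply (5) with $b=1$ and $u=j$. Shapes with $f\le j-2$ give $O(n\Delta^{j-2})$ sets in expectation. Suppose that $f=j-1$ and the set is not a tree set. Then one of these $f$ scopes contains a third variable of the set, or there is a further inner constraint. This has conditional probability $O(\Delta/n)$, so such sets number $O(\Delta^j)$ in expectation. Given its inner scopes, each set contributes $O(\rho^j)$ in expectation, by (7) and the conclusions above. The total is $O(\mu_j/\Delta)$. ∎

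*Proof of Theorem 3.* The order of $\mu_j$ follows from Lemma 3(i). The bound $\mathbb E\ln M_j=O(1)$ follows from (7) and Lemma 3(ii).

Suppose that every vertex of the tree problem has exactly one further value, called 1. A nonconstant solution is within distance $j-1$ of both constant vectors. So $M_j=2$ if the solutions are exactly the two constant vectors, and $M_j=1$ otherwise. The first case occurs precisely when every edge allows $11$ and forbids $01$ and $10$. Indeed, if all edges allow $11$ and one allows a mixed pair, cutting the tree at that edge gives a nonconstant solution. Therefore
$$\Pr(M_j=2\mid\text{one further value at every vertex})=(qp^2)^{j-1}.\tag{9}$$
With Lemma 3(i), this bounds $\Pr(M_j\ge2)$ and $\mathbb E\ln M_j$ from below.

Now work on the event in the proof of Theorem 2. A move in a product projects to a move of no greater size in each factor, and the factors can be changed one at a time. Hence $N_j$ is the product, over the blocks $B$, of the numbers of $(j-1)$-clusters of $\Omega_B$. Blocks with fewer than $j$ variables contribute the factor 1.

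Let $T=\sum\ln M(B)$, summed over all loose tree sets of size $j$. Each such set lies in a block. So $T$ and $\ln N_j$ can differ only through two kinds of exceptional blocks:

- blocks of size $j$ that are not tree sets;
- blocks of size between $j+1$ and $J$, each accounting for a difference $O(\ln d)$.

Lemma 4 handles the first kind. By Lemma 2, the expected number of the second kind is at most $n^{1-(j+1)\gamma+o(1)}=\mu_jn^{-\gamma+o(1)}$. Thus the number of exceptional blocks and their total contribution both have expectation $o(\mu_j)$.

(a) By (8), $\mathbb ET=\mu_j(\mathbb E\ln M_j+o(1))$. In $\mathbb ET^2$, separated pairs contribute $(1+o(1))(\mathbb ET)^2$ and the diagonal contributes $O(\mu_j)$, both by (8). Any other pair has a connected loose union with between $j+1$ and $2j$ variables. By Lemma 2, these pairs contribute $o(\mu_j)$. Chebyshev's inequality for $T$ and Markov's inequality for the exceptional blocks prove (a).

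(b) Here $j\gamma\ge1$. W.h.p. there is no exceptional block, so $N_j=e^T$. It suffices to consider subsequences along which $\mu_j$ and the tight laws of $M_j$ converge. Let $X_m$ count the loose tree sets of size $j$ with $M(B)=m$.

Consider $h$ distinct loose tree sets of size $j$ that are not pairwise separated. If their union has $b$ components, it has at least $bj+1$ variables. Each union arises from $O(1)$ tuples. By Lemma 2, the expected number of these tuples is at most
$$\sum_{b\le h}n^{b-(bj+1)\gamma+o(1)}=o(1).$$
So (8), applied to indicator functions, gives all the joint factorial moments of the $X_m$. They converge to those of independent Poisson variables with means $\lim\mu_j\Pr(M_j=m)$.

By (8) and tightness, $\limsup_n\mathbb E\sum_{m>m_0}X_m\to0$ as $m_0\to\infty$. Hence $e^T=\prod_m m^{X_m}$ has the same limit law as the stated product. Both are integer-valued, so the convergence holds in total variation.

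(c) The second moment argument in (a), with $j=1$ and $g_i=1$, shows that w.h.p. there are $(1+o(1))n\rho$ loose singletons. W.h.p. only $o(n\rho)$ variables lie in larger blocks. All singleton blocks can be changed one after another, and no variable outside the blocks can change. This proves (c). ∎

## V. The isolated phase transition and the critical windows

In this section we make the transition points and their windows explicit. Since $p>q\lambda$, we can define
$$j_*=\frac{q\lambda}{\alpha(p-q\lambda)}>0 .$$
The density $(\alpha+1/j)/(kp)$ lies in the second range of (3) exactly when $j\le j_*$. Outside that range $\gamma(r)>kpr-\alpha$. Therefore
$$r_j=\frac{\alpha+1/j}{kp}\quad(j\le j_*),\qquad r_j<\frac{\alpha+1/j}{kp}\quad(j>j_*).\tag{10}$$
In the second case, $r_j$ is the root above $r_s/k$ of $kr-r_s-r_s\ln(kr/r_s)=1/j$.

**Corollary 1.** *Let $r>r_s/k$. W.h.p. $S$ has a solution at distance 1 if $r<r_1$, and $\mathcal R=\{S\}$ if $r>r_1$. The threshold $r_1$ equals $(1+\alpha)/(kp)$ if $\alpha\le q\lambda/(p-q\lambda)$, and is strictly smaller otherwise. W.h.p. $S$ is the only solution if $r>\max(r_s,r_1)$, and is not the only solution if $r<\max(r_s,r_1)$.*

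*Proof.* Combine Theorems 1, 2 and 3(c) with (10). ∎

For example, $k=5$, $p=3/4$, $\alpha=2$ satisfy the assumptions of [6]. They give $r_1\approx0.773$, whereas $(1+\alpha)/(kp)=0.8$.

**Theorem 4.** *Fix $j\ge1$ and $\xi\in\mathbb R$.*

*(a) Suppose that $j\le j_*$ and*
$$p\Delta=\ln d+\tfrac1j\ln n+\big(1-\tfrac1j\big)\ln\ln n+\xi+o(1).$$
*Then $\log_2N_j$ converges in law to a Poisson variable with mean*
$$\frac{j^{j-2}}{j!}\Big((k-1)pq\big(\alpha+\tfrac1j\big)\Big)^{j-1}\big(\eta e^{-\xi}\big)^j,$$
*where $\eta=1$ if $j<j_*$ and $\eta=\frac12$ if $j=j_*$.*

*(b) Suppose that $j>j_*$, $\Delta>K$ and*
$$\Delta-K-K\ln(\Delta/K)=\tfrac1j\ln n+\big(\tfrac12-\tfrac1j\big)\ln\ln n+\xi+o(1).$$
*Put $y=kr_j/r_s$ and $\Psi=\sum_{i\in\mathbb Z}y^{i-K}\big(1-e^{-q^{i-K}}\big)$. Then Theorem 3(b) applies, with*
$$\mu_j\sim\frac{j^{j-2}}{j!}\big(k(k-1)r_j\big)^{j-1}\Big(\frac{\Psi e^{-\xi}}{\sqrt{2\pi r_s}}\Big)^j .$$
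*For $j=1$ this gives $\Pr(\mathcal R=\{S\})=\exp\big(-\Psi e^{-\xi}/\sqrt{2\pi r_s}\big)+o(1)$.*

*Proof.* In both cases $\Delta\sim kr_j\ln n$.

(a) Let $D'$ be Poisson with mean $q\Delta$, and put $z'=q^{D'-K}$. Since $q^i\Pr(D=i)=e^{-p\Delta}\Pr(D'=i)$,
$$\rho=de^{-p\Delta}\,\mathbb E\frac{1-e^{-z'}}{z'},\qquad \Pr(Y=1)=de^{-p\Delta}\,\mathbb E\,e^{-z'}.$$
If $j<j_*$, then $q\Delta/K$ tends to a limit above 1. So $z'\to0$ in probability, and both expectations tend to 1. If $j=j_*$, then $q\Delta-K=O(\ln\ln n)$. In that case $(D'-K)/\sqrt K$ is asymptotically standard normal, and both expectations tend to $\frac12$.

Thus $\rho\sim\Pr(Y=1)\sim\eta de^{-p\Delta}$. By (9), in the limit $M_j$ equals 2 with probability $(qp^2)^{j-1}$ and equals 1 otherwise. Substituting in (6) and applying Theorem 3(b) proves (a).

(b) Here $\Delta/K\to y\in(1,1/q)$. By Stirling's formula,
$$P_K:=\frac{e^{-\Delta}\Delta^K}{\Gamma(K+1)}\sim\frac{e^{-(\Delta-K-K\ln(\Delta/K))}}{\sqrt{2\pi K}}.$$
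For bounded $i-K$, we have $\Pr(D=i)/P_K\sim y^{i-K}$. For all $i\ge0$, the tangent to the convex function $\ln\Gamma$ at $K+1$ gives $\Pr(D=i)/P_K\le(y+o(1))^{i-K}$, where the $o(1)$ does not depend on $i$. Also $1-e^{-q^{i-K}}\le\min(1,q^{i-K})$. Since $1<y<1/q$, the series for $\rho/P_K$ has uniformly geometric tails on both sides of $K$.

Hence $\rho\sim\Psi P_K$, and (6) gives the formula for $\mu_j$. The factor $\Psi$ is a positive continuous function of $K$ with period 1, so $\mu_j=O(1)$. Finally, $M_1\ge2$ always. ∎

Each window has width of order $1/\ln n$ in $t/(n\ln n)$. If $r_1>r_s$, Theorem 1 shows that the case $j=1$ also gives the probability that the instance has a unique solution. If in addition $j_*>1$, this probability tends to $\exp(-e^{-\xi})$.

## VI. Phase diagram of the planted RB model

The preceding sections give the following diagram for $r>r_s/k$. Every entry holds w.h.p.

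| Density | Planted region |
|---|---|
| $r_{j+1}<r<r_j$, $j\ge2$ | $\exp(n^{1-2\gamma+o(1)})$ clusters; connected by moves of size $j$ but not by smaller moves |
| $r_2<r<r_1$ | one cluster, a product of single-variable factors |
| $r>r_1$ | the single point $S$ |

For $r_s/k<r<r_1$, the region has $\exp(n^{1-\gamma+o(1)})$ solutions and diameter $(1+o(1))n\rho$. The other solutions begin at distance $(x_*+o(1))n$ when $r<r_s$, and are absent when $r>r_s$. Expanding (3) shows how the transitions accumulate:
$$r_j-\frac{r_s}{k}\sim\frac1k\sqrt{\frac{2r_s}{j}}\qquad(j\to\infty).$$

The experiments in [6] use $k=2$, $\alpha=0.8$, $p=0.4$. For these values $j_*\approx4.1$, and
$$r_1\approx1.437\,r_s,\quad r_2\approx1.038\,r_s,\quad r_3\approx0.905\,r_s,\quad r_4\approx0.838\,r_s.$$
So the isolation point of [6] is exact in this example. For $r_s<r<r_2$, however, the solutions form $\exp(n^{1-2\gamma+o(1)})$ clusters, although all of them lie in the planted region.

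The transitions below $r_s$ also occur without planting.

**Corollary 2.** *Suppose that $\alpha>1/k$, $p<1-1/k$ and $r_s/k<r<r_s$. Then Theorems 1–3 hold in the random RB model, with $S$ a uniformly chosen solution. So does Theorem 4, for each $j$ with $r_j<r_s$.*

*Proof.* Let $Z$ be the number of solutions in the random model. Under these conditions on $\alpha$ and $p$, Xu and Li [2] proved that $\mathbb EZ^2/(\mathbb EZ)^2\to1$ at each fixed density below $r_s$ (see also Eq. (4) of [4]). The planted instance has density $Z/\mathbb EZ$ with respect to the random one. The total variation distance between them is therefore $\frac12\mathbb E|Z/\mathbb EZ-1|\to0$.

Deleting constraints cannot increase this distance, so comparison with a slightly larger fixed density covers $t=(r+o(1))n\ln n$. By Lemma 1, the conditional law of $S$ given a satisfiable instance is the same in both models. ∎

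## VII. Conclusion

For all fixed $k\ge2$, $\alpha>0$, $0<p<1$ and $r>r_s/k$, the planted region is w.h.p. a product of blocks of at most $\lfloor1/\gamma(r)\rfloor$ variables. As $r$ grows, blocks of size $j$ disappear at $r_j$, and the move size needed to connect the region drops by one. Each of these transitions has a Poisson window, and the isolated transition is the last of them.

We have not treated $r\le r_s/k$, or the window at $r_s$ for the solutions outside the planted region. It would also be interesting to follow the blocks when the density tends to $r_s/k$ with $n$, where their sizes diverge.

## Appendix A

In this appendix we prove Lemma 3. Write $z=dq^D=q^{D-K}$.

(i) For $0\le s\le1$,
$$\rho\le\mathbb E\min(1,z)\le\mathbb Ez^s=d^se^{-\Delta(1-q^s)},$$
so $\rho\le n^{-\gamma+o(1)}$. For the lower bound, keep only the value $D=\lceil\max(K,q\Delta)\rceil$. There $z\le1$, so $\Pr(Y=1\mid D)\ge z/e$. Put $a=\max(r_s,qkr)$. By Stirling's formula, this term is at least
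$$n^{-kr+a-a\ln(a/(kr))+\alpha-\lambda a+o(1)},$$
which equals $n^{-\gamma+o(1)}$ in both cases of (3).

At $D=\lceil K\rceil$ we have $q<z\le1$, so $\Pr(D=\lceil K\rceil)\le(e/q)\Pr(Y=1)$. For $1\le i\le\lceil K\rceil$, the ratio $\Pr(D=i-1)/\Pr(D=i)=i/\Delta$ is at most a constant $\beta<1$, because $kr>r_s$. Hence
$$\Pr(D\le K-w)\le C\beta^w\Pr(Y=1)\qquad(w\ge0).\tag{11}$$
For $D>K$ we have $\Pr(Y\ge1\mid D)\le z\le e\Pr(Y=1\mid D)$. Together with (11) at $w=0$, this gives $\rho\le C\Pr(Y=1)$.

(ii) Given $D$, both $Y$ and $|L|$ have mean at most $z$. Take $w=(\ln i)/(2\lambda)$. If $D>K-w$, then $z\le\sqrt i$. Markov's inequality then bounds the conditional probability that either variable is at least $i$ by
$$z/i\le i^{-1/2}\min(1,z)\le2i^{-1/2}(1-e^{-z}).$$
Averaging over $D$ and adding (11) gives the bound $2i^{-1/2}\rho+C\beta^w\rho$, which has the required form.

(iii) The event $D>\ln^2n$ has probability $n^{-\omega(1)}=o(\rho)$. For fixed $h$, uniformly in $D\le\ln^2n$, formula (2) gives
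$$\mathbb E\big[(|L|)_h\mid D\big]=(d-1)_h\left(\frac{(Q-1)_h}{(d^k-1)_h}\right)^D=(1+o(1))z^h.$$
We claim that, uniformly in the same range,
$$\Pr(|L|=i\mid D)=\Pr(Y=i\mid D)+o(\min(1,z)).$$
It suffices to check this along sequences on which $z$ has a limit in $[0,\infty]$.

- If $z\to0$, the first two factorial moments give $\Pr(|L|=1\mid D)\sim z$ and $\Pr(|L|\ge2\mid D)=O(z^2)$. The same holds for $Y$.
- If $z$ has a positive finite limit, the method of moments gives convergence of $|L|$ to the Poisson law with that mean.
- If $z\to\infty$, both probabilities tend to 0 by Chebyshev's inequality.

This proves the claim. Since $\mathbb E\min(1,z)\le2\rho$, averaging over $D$ proves (iii). ∎
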